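\documentclass[11pt,a4paper]{article}
\usepackage[margin=28mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathptmx}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\RP}{\mathrm{RP}}

\title{An Elementary Proof of the Nine-Action Bound\\ for Robust Downward Reasoning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Liu and Ziegler on downward reasoning in finite two-player games. In their model, a level-0 anchor is fixed, and a player above level 1 best responds to an arbitrary conjecture over the opponent's actions at lower positive levels. If some rationalizable action arises above level 1 under no anchor, then each player has at least four actions and the two together have at least nine. Both bounds are attained by a $5\times4$ game. Our proof of the bounds counts the pairs of actions that are never optimal together. It uses only that convex sets are connected and that a linear function on a polytope is maximized at a vertex. It needs no nerve theorem, no classification of simplicial complexes, and no duality between best replies and dominance. We also give a $5\times4$ game that is easier to verify.
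\end{abstract}
\noindent\textit{Keywords:} rationalizability, downward reasoning, level-$k$ models, simultaneous best replies.\\
\textit{JEL classification:} C72, D83.

\section{Introduction}

In this note, we look for a simple reason why robust downward reasoning cannot exclude a rationalizable action in a small two-player game. The model is that of \citet{LZ}. An anchor fixes level-0 play, and level 1 consists of the best replies to it. From level 2 on, a player may hold any conjecture over the actions that the opponent can take at lower positive levels. An action is excluded if it is missing from all levels above 1, whatever the anchor.

\citet[Theorem 1]{LZ} prove that a finite game with an excluded rationalizable action has at least four actions per player and at least nine in total, and that a $5\times4$ game suffices. We reprove the whole theorem from the definitions. The lower bound takes two short lemmas and permits arbitrary payoff ties. For attainment, we give a game in which each of the five actions that matter is a best reply to exactly one conjecture.

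The question comes from the study of level-based reasoning initiated by \citet{Nagel} and \citet{SW}. Downward reasoning is developed in \citet{LZb}. When each level responds only to the one just below it, a $4\times4$ game already separates level-based play from rationalizability \citep{BFK}. For the model considered here, the only earlier proof of the bound that we know of is the original one. It applies the nerve theorem \citep{Bjorner} to the simplicial complex of simultaneous best replies and uses the Euler characteristic to list the six possible complexes on four actions. These are then eliminated case by case, with the help of a lemma on leaves and trees and a strict-dominance theorem of \citet{Weinstein}.

Our proof starts from a single tie. Each player has two best replies to some conjecture that can be held at level 2. If an action is excluded, the player's remaining actions cannot all be optimal together. There must then be at least two of them, which gives the bound of four. Now call a pair of actions incompatible if no conjecture makes both optimal. Suppose that a player has exactly four actions, one of which never arises at level 2. Starting from the same tie, we find that this player has exactly one incompatible pair and that the opponent has at least two. In a $4\times4$ game with an exclusion, this would hold for both players, which is impossible.

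Several ingredients come from \citet{LZ}. We keep their two preliminary reductions and the blocking mechanism of their example. Their Lemma 2 already uses the connectedness of the set of level-2 conjectures, and their Lemma 3 compares payoffs where two payoff lines cross on an edge of the simplex. What we add is the initial tie and the count of incompatible pairs, which together make the classification unnecessary. None of their lemmas is assumed.

\section{Solution concepts and the theorem}

We follow the notation of \citet{LZ}. There are two players, $i$ and $-i$, with finite nonempty action sets. Player $i$'s expected payoff from $z\in A_i$ under a conjecture $\mu\in\Delta(A_{-i})$ is $u_i(z,\mu)$, and $r_i(\mu)\subseteq A_i$ is the set of maximizers. The degenerate conjecture on $b$ is $\delta_b$. For $z\in A_i$ and nonempty $S\subseteq A_{-i}$, put
\[
P_i(z)=\{\mu\in\Delta(A_{-i}):z\in r_i(\mu)\}
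\quad\text{and}\quad
\rho_i(S)=\bigcup_{\mu\in\Delta(S)}r_i(\mu).
\]
The regions $P_i(z)$ are closed and cover $\Delta(A_{-i})$. We say that $S$ \emph{justifies} the members of $\rho_i(S)$.

Let $R_i^0=A_i$ and $R_i^{n+1}=\rho_i(R_{-i}^n)$. These nonempty sets decrease and are eventually constant. Their limit $R_i^\infty$ is the set of rationalizable actions and satisfies $R_i^\infty=\rho_i(R_{-i}^\infty)$.

An anchor is any pair $(\mu_1,\mu_2)\in\Delta(A_2)\times\Delta(A_1)$, where $\mu_i$ describes the level-0 play of $i$'s opponent. It induces the level-1 sets $E_i=r_i(\mu_i)$. Let $\mathcal E$ be the family of all products $E=E_1\times E_2$ obtained in this way. The actions of levels $1,\dots,k$ accumulate according to
\[
\tau_i^1(E)=E_i
\quad\text{and}\quad
\tau_i^{k+1}(E)=\tau_i^k(E)\cup\rho_i(\tau_{-i}^k(E)).
\]
The actions available at level $k+1$ are those in $\rho_i(\tau_{-i}^k(E))$. Collecting them over all anchors and all levels above 1 gives
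\[
\RP_i=\bigcup_{E\in\mathcal E}\ \bigcup_{k\geq1}\rho_i(\tau_{-i}^k(E)).
\]
An action in $A_i\setminus\RP_i$ is \emph{excluded}.

\begin{theorem}[\citealp{LZ}]\label{thm:main}
In a finite two-player game, if $R_i^\infty\setminus\RP_i\neq\varnothing$ for some player $i$, then
\[
|A_1|\geq4,\qquad |A_2|\geq4,\qquad\text{and}\qquad |A_1|+|A_2|\geq9.
\]
Moreover, some $5\times4$ game satisfies $R_1^\infty=A_1$, $R_2^\infty=A_2$, and $R_1^\infty\setminus\RP_1\neq\varnothing$.
\end{theorem}

Section~\ref{sec:example} constructs the game, and Section~\ref{sec:lower} proves the inequalities.

\section{A game attaining the bound}\label{sec:example}

In the following game, player 1 chooses a row and receives the first payoff in each cell.
\[
\begin{array}{c@{\qquad}c@{\qquad}c@{\qquad}c@{\qquad}c}
\toprule
 &a&b&c&d\\
\midrule
g&2,1&1,1&3,0&1,0\\
h&1,1&2,1&1,0&3,0\\
x&0,2&0,0&3,1&0,0\\
y&0,2&0,0&0,0&3,1\\
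z&0,0&0,2&2,1&2,1\\
\bottomrule
\end{array}
\]

\begin{proposition}\label{prop:example}
All nine actions of this game are rationalizable, and $z\notin\RP_1$.
\end{proposition}

\begin{proof}
We claim that
\begin{equation}\label{eq:regions}
\begin{gathered}
P_1(x)=\{\delta_c\},\qquad P_1(y)=\{\delta_d\},\qquad
P_1(z)=\{\tfrac12\delta_c+\tfrac12\delta_d\},\\
P_2(c)=\{\tfrac12\delta_x+\tfrac12\delta_z\},\qquad
P_2(d)=\{\tfrac12\delta_y+\tfrac12\delta_z\}.
\end{gathered}
\end{equation}
The table shows that each of these actions is optimal at the stated conjecture. Conversely, $g$ beats $x$ in every column but $c$, and $h$ beats $y$ in every column but $d$. The average of rows $g$ and $h$ gives player 1 the payoffs $(\frac32,\frac32,2,2)$. So $z$ is optimal only if $a$ and $b$ have probability zero and $g$ and $h$ both pay 2, which forces equal weights on $c$ and $d$. For player 2, the payoffs of $a$ and $b$ always sum to 2, while $c$ pays at most 1. So $c$ is optimal only if $c$ and $b$ both pay 1. This means that $\{x,z\}$ has probability one and $z$ has probability one half. The same reasoning, with $y$ for $x$, applies to $d$. This proves \eqref{eq:regions}.

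The other four actions $g,h,a,b$ are best replies to $a,b,x,z$, in that order. Hence $\rho_i(A_{-i})=A_i$ for $i=1,2$, and all actions are rationalizable.

Take any $E\in\mathcal E$. By \eqref{eq:regions}, $E_2$ does not contain both $c$ and $d$. Since \eqref{eq:regions} is unchanged when $(c,x)$ and $(d,y)$ are interchanged, we may suppose that $d\notin E_2$. Again by \eqref{eq:regions}, some $m\in\{y,z\}$ lies outside $E_1$. Every set that justifies $m$ contains $d$, and every set that justifies $d$ contains $m$. By induction, $m\notin\tau_1^k(E)$ and $d\notin\tau_2^k(E)$ for all $k$. As no set without $d$ justifies $z$, we conclude that $z\notin\RP_1$.\footnote{The ties only shorten the calculation. Add a small $\varepsilon>0$ to a player's own payoff from each of the five actions in \eqref{eq:regions}. Each of the nine actions is then the unique best reply to the conjecture named for it above. By compactness, the five regions shrink to the points in \eqref{eq:regions} as $\varepsilon\to0$. For small $\varepsilon$, they therefore remain disjoint, and probabilities that are positive in \eqref{eq:regions} remain positive throughout them. The exclusion argument uses nothing else.}
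\end{proof}

\section{Why nine actions are needed}\label{sec:lower}

We begin with the two reductions of \citet[Section 4]{LZ}. First, delete all actions that are not rationalizable. For $\mu\in\Delta(R_{-i}^\infty)$ we have $r_i(\mu)\subseteq R_i^\infty$, so the deletion leaves $r_i(\mu)$ unchanged. Every remaining action is thus still a best reply to some conjecture, and each anchor of the smaller game generates the same levels in both games. An excluded rationalizable action therefore stays excluded, and it is enough to prove the bounds for the smaller game. Accordingly, \emph{we assume throughout this section that every action is a best reply to some conjecture and that at least one player has an excluded action.}

Call $B\subseteq A_i$ \emph{compatible} if $B\subseteq r_i(\mu)$ for some $\mu$, and \emph{incompatible} otherwise. Subsets of compatible sets are compatible, and so are all sets with at most one element. The two components of an anchor are chosen freely. Given a compatible set for each player, some $E\in\mathcal E$ therefore has components containing them.

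The second reduction states that, for each player $i$ and each $\mu\in\Delta(A_{-i})$,
\begin{equation}\label{eq:key}
\text{if $\mu$ has compatible support, then $A_i\setminus r_i(\mu)$ is incompatible.}
\end{equation}
Otherwise, let $E_i$ contain $A_i\setminus r_i(\mu)$ and let $E_{-i}$ contain the support of $\mu$. Then $\tau_i^2(E)=A_i$. All of $A_{-i}$ is available at level 3 and all of $A_i$ at level 4, so no action is excluded.

We will repeatedly use that convex sets are connected: if finitely many pairwise disjoint closed sets cover a nonempty convex set, then only one of them meets it.

\subsection{A tie at level 2}

\begin{lemma}\label{lem:tie}
Each player $i$ has a conjecture $\mu_0$ with compatible support and $|r_i(\mu_0)|\geq2$.
\end{lemma}

\begin{proof}
Suppose instead that every conjecture of player $i$ with compatible support has a unique best reply. In particular, each $b\in A_{-i}$ has a unique best reply $\beta(b)$. If $\{b,b'\}$ is compatible, the regions $P_i(z)$ partition the segment $\Delta(\{b,b'\})$ into closed sets, so $\beta(b)=\beta(b')$ by connectedness. It follows that the closed sets
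\[
\bigcup_{b\,:\,\beta(b)=z}P_{-i}(b),\qquad z\in A_i,
\]
are pairwise disjoint. They cover $\Delta(A_i)$, so only one of them is nonempty. Since every $P_{-i}(b)$ is nonempty, $\beta$ is constant. Its value is then the unique best reply to every conjecture, and hence the only action of player $i$. This makes $A_i\setminus r_i(\delta_b)$ empty, contrary to \eqref{eq:key}.
\end{proof}

\subsection{Counting incompatible pairs}

Call an action \emph{hidden} if it is a best reply to no conjecture with compatible support. Equivalently, no anchor makes it available at level 2. Every excluded action is hidden.

\begin{lemma}\label{lem:count}
Suppose that player $i$ has exactly four actions, at least one of which is hidden. Then $A_i$ contains exactly one incompatible pair, and $A_{-i}$ contains at least two. Moreover, each hidden action of player $i$ is justified by a pair of opponent actions.
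\end{lemma}

\begin{proof}
Take $\mu_0$ from Lemma~\ref{lem:tie}. By \eqref{eq:key}, we can write $A_i=\{p,q,v,w\}$, where $r_i(\mu_0)=\{p,q\}$ and $\{v,w\}$ is incompatible. Neither $p$ nor $q$ is hidden, so we may suppose that $v$ is. We first observe that\footnote{This description of $P_i(v)$ also appears in the proof of Lemma 3 of \citet{LZ}, where it is derived from \citet{Weinstein}.}
\begin{equation}\label{eq:region}
P_i(v)=\{\mu\in\Delta(A_{-i}):u_i(v,\mu)\geq u_i(p,\mu)\text{ and }u_i(v,\mu)\geq u_i(q,\mu)\}.
\end{equation}
Indeed, the right-hand side is convex and is covered by the disjoint closed sets $P_i(v)$ and $P_i(w)$. It contains the nonempty set $P_i(v)$, so it misses $P_i(w)$.

Next, we justify $v$ on an edge of the simplex. After interchanging $p$ and $q$ if necessary, $P_i(v)$ meets the polytope
\[
D=\{\mu\in\Delta(A_{-i}):u_i(p,\mu)\geq u_i(q,\mu)\}.
\]
Let $\mu_v$ be a vertex of $D$ that maximizes $u_i(v,\cdot)-u_i(p,\cdot)$ on $D$. The maximum is nonnegative, so $v\in r_i(\mu_v)$ by \eqref{eq:region}. As $v$ is hidden, the support $S_v$ of $\mu_v$ is incompatible. In particular, $\mu_v$ is not degenerate. The only new vertices created by cutting a simplex with a half-space are the points at which the bounding hyperplane crosses an edge.\footnote{Here is the standard argument. Let $\mu$ be a vertex of $D$ whose support $S$ has at least two elements. Then $p$ and $q$ tie at $\mu$, since otherwise $D$ contains a neighborhood of $\mu$ in $\Delta(S)$. The two equations $\sum_{b\in S}\eta_b=0$ and $\sum_{b\in S}\eta_b(u_i(p,b)-u_i(q,b))=0$ have no nonzero solution $\eta\in\mathbb R^S$, since otherwise $\mu\pm\varepsilon\eta\in D$ for small $\varepsilon>0$. Hence $|S|=2$, and $p$ and $q$ tie nowhere else on $\Delta(S)$.} Therefore,
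\begin{equation}\label{eq:cross}
\text{$|S_v|=2$, and $\mu_v$ is the only point of $\Delta(S_v)$ at which $p$ and $q$ have equal payoffs.}
\end{equation}

Now move along the segment from $\mu_0$ to $\mu_v$. The payoffs of $p$ and $q$ agree at both ends and hence throughout. The payoff of $v$ is below theirs at $\mu_0$ and at least theirs at $\mu_v$, so all three agree at some point. There $v$ is optimal by \eqref{eq:region}, and thus $\{p,q,v\}$ is compatible. By \eqref{eq:key}, $w$ cannot be a best reply to a conjecture with compatible support. So $w$ is hidden too.

The same argument now applies to $w$. It shows that $\{p,q,w\}$ is compatible, and it gives a conjecture $\mu_w\in P_i(w)$ with incompatible support $S_w$ for which the analogue of \eqref{eq:cross} holds. Hence $\{v,w\}$ is the only incompatible pair in $A_i$, and the two hidden actions are justified by the pairs $S_v$ and $S_w$. Finally, $S_v\neq S_w$, since otherwise \eqref{eq:cross} gives $\mu_v=\mu_w$ and $\{v,w\}$ is compatible.
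\end{proof}

Player 2 in Section~\ref{sec:example} illustrates the lemma. The tie is between $a$ and $b$ at $\delta_g$. The hidden actions $c$ and $d$ form this player's only incompatible pair, and they are justified by the opponent's incompatible pairs $\{x,z\}$ and $\{y,z\}$.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
For either player $i$, take $\mu_0$ from Lemma~\ref{lem:tie}. The set $r_i(\mu_0)$ has at least two elements. So does its complement, which is incompatible by \eqref{eq:key}. Hence $|A_i|\geq4$.

Suppose that $|A_1|=|A_2|=4$, and let $z$ be an excluded action, say of player 1. Then $z$ is hidden. By Lemma~\ref{lem:count}, $A_2$ contains at least two incompatible pairs, and some pair $\{c,d\}\subseteq A_2$ justifies $z$. If $c$ were not hidden, we could choose $E\in\mathcal E$ with $c\in\rho_2(E_1)$ and $d\in E_2$. This would give $\{c,d\}\subseteq\tau_2^2(E)$ and make $z$ available at level 3. So $c$ is hidden. Lemma~\ref{lem:count}, applied to player 2, now says that $A_2$ contains exactly one incompatible pair, a contradiction.

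Thus $|A_1|+|A_2|\geq9$. The $5\times4$ game required by the theorem is that of Proposition~\ref{prop:example}.
\end{proof}

\begin{thebibliography}{9}

\bibitem[Bj\"orner(1995)]{Bjorner}
\textsc{Bj\"orner, A.} (1995): ``Topological Methods,'' in \emph{Handbook of Combinatorics}, ed. by R.~L. Graham, M.~Gr\"otschel, and L.~Lov\'asz, Amsterdam: Elsevier, vol.~2, 1819--1872.

\bibitem[Brandenburger et~al.(2025)]{BFK}
\textsc{Brandenburger, A., A.~Friedenberg, and T.~Kneeland} (2025): ``From Anchors to Hierarchies: Identifying Levels of Reasoning in Games,'' mimeo.

\bibitem[Liu and Ziegler(2026a)]{LZb}
\textsc{Liu, S. and G.~Ziegler} (2026a): ``Reasoning About Bounded Reasoning,'' working paper, arXiv:2506.19737.

\bibitem[Liu and Ziegler(2026b)]{LZ}
\textsc{Liu, S. and G.~Ziegler} (2026b): ``Robust Downward Reasoning and Rationalizability,'' working paper, arXiv:2611.41416.

\bibitem[Nagel(1995)]{Nagel}
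\textsc{Nagel, R.} (1995): ``Unraveling in Guessing Games: An Experimental Study,'' \emph{American Economic Review}, 85, 1313--1326.

\bibitem[Stahl and Wilson(1995)]{SW}
\textsc{Stahl, D.~O. and P.~W. Wilson} (1995): ``On Players' Models of Other Players: Theory and Experimental Evidence,'' \emph{Games and Economic Behavior}, 10, 218--254.

\bibitem[Weinstein(2020)]{Weinstein}
\textsc{Weinstein, J.} (2020): ``Best-Reply Sets,'' \emph{Economic Theory Bulletin}, 8, 105--112.

\end{thebibliography}
\end{document}
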